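# Homotopy Types of Normally Independent Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed set is normally independent if the distance to any one of its points has no other stationary point on the set, stationarity being expressed through the limiting normal cone. Bao and Mordukhovich use this property in place of convexity in sufficient conditions for global Pareto optimality. We determine which finite CW complexes have the homotopy type of such a set. For closed bounded subsets of $\ell^2$, all of them do. For closed subsets of Euclidean spaces, exactly the connected ones do. For compact subsets of Euclidean spaces, exactly the simply connected ones do, and finite unions of unit balls suffice. In the last two statements the dimension may depend on the complex.

2020 Mathematics Subject Classification. 49J53, 52A30, 55P15, 90C26.

Key words. Variational analysis, limiting normal cone, normal independence, generalized convexity, homotopy type, sufficient optimality conditions.

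## 1. Introduction

This paper concerns the constraint sets that appear in first-order sufficient conditions for the problem

$$\text{maximize}\quad \varphi(x)\quad\text{subject to}\quad x\in\Omega .$$

If $\varphi$ is smooth and $\Omega\subset\mathbb R^n$ is closed and convex, then $\bar x\in\Omega$ is a global solution provided that

$$\nabla\varphi(u)\in N(u;\Omega)\ \text{ and }\ -\nabla\varphi(u)\notin N(u;\Omega)\quad\text{for all } u\in\Omega \text{ with } \varphi(u)=\varphi(\bar x);\tag{1}$$

see Dutta [6] and [2, Corollary 7.2]. Bao and Mordukhovich [1], [2, Theorem 7.1] extended tests of this type to set-valued objectives and nonconvex constraints. Their substitute for convexity is *normal independence*, which in a Hilbert space reads

$$x-u\notin N(u;\Omega)\quad\text{for all distinct } x,u\in\Omega .$$

Here $N$ is the limiting normal cone. Geometrically, no normal ray returns to the set.

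We ask how much of the topology of convex sets survives under this condition. The simplest cases suggest that all of it does. A normally independent domain with smooth boundary is contractible, by Morse theory for $|\cdot-x|^2$. Planar polygonal regions with the analogous property have no holes [14, 16]. In general the answer is quite different.

**Theorem 1.1 (Homotopy classification).** *Let $L$ be a nonempty finite CW complex.*

(i) *$L$ is homotopy equivalent to a closed, bounded, normally independent subset of $\ell^2$.*

(ii) *$L$ is homotopy equivalent to a closed normally independent subset of some Euclidean space if and only if $L$ is connected.*

(iii) *$L$ is homotopy equivalent to a compact normally independent subset of some Euclidean space if and only if $L$ is simply connected. The subset can then be chosen as a finite union of closed unit balls.*

Thus every finitely presented group is the fundamental group of a closed normally independent set in finite dimensions. Normally independent finite unions of balls realize $S^2$ and $\mathbb{CP}^2$, but not $S^1$ or $\mathbb{RP}^2$.

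The constructions first produce a function $C(x,u)$ with no stationary points in $u$ off the diagonal, and then turn it into a squared distance. Such a function exists on a suitable model of every connected complex, because the limiting normal cone does not detect saddle points lying on a concave edge. The difficulty is that distances are symmetric. For compact sets we achieve symmetry by using a Riemannian metric whose closed geodesics are all unstable. For unbounded sets an additional coordinate decides which of the two points plays the role of $u$.

Section 2 collects the tools, and Section 3 proves the necessity assertions. Sections 4 and 5 construct the functions $C$. Section 6 treats compact sets. Section 7 treats noncompact ones and returns to the test (1).

## 2. Normals, slopes, and kernels

All norms are assumed Fréchet differentiable off the origin. The spaces are then Asplund, and the derivative of the norm is continuous. We write $|\cdot|$ for Hilbert norms, $\mathbb B(x,r)$ for closed balls, and $H[v]:=\langle Hv,v\rangle$. Smooth means $C^\infty$.

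The regular normal cone to a closed set $S$ at $u\in S$ is

$$\widehat N(u;S):=\Big\{u^*\ \Big|\ \limsup_{v\to u,\ v\in S}\frac{\langle u^*,v-u\rangle}{\|v-u\|}\le0\Big\}.$$

The limiting cone $N(u;S)$ consists of the weak\* sequential limits of regular normals at points converging to $u$. In finite dimensions it has closed graph.

The *slope* of $\varphi$ on $S$ at $u$ is the upper limit of $(\varphi(u)-\varphi(v))^+/\|u-v\|$ as $v\to u$ in $S$. For differentiable $\varphi$ it is at most $\operatorname{dist}(-\nabla\varphi(u);\widehat N(u;S))$, with equality on Euclidean domains with smooth boundary. The description of $N$ by $\varepsilon$-normals [12, Definition 1.1 and Theorem 2.35] gives the following fact.

**(F)** If $u_j\to u$ in $S$, $\nabla\varphi_j(u_j)\to u^*$, and the slopes of $\varphi_j$ on $S$ at $u_j$ tend to zero, then $-u^*\in N(u;S)$.

**Definition 2.1 (Normal independence [1, 2]).** A closed set $\Omega$ is *normally independent* if $-\nabla\|\cdot-x\|(u)\notin N(u;\Omega)$ for all distinct $x,u\in\Omega$.

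A pair $(x,u)$ of *distinct* points of a closed set $S\subset\mathbb R^k$ is called *stationary* for a smooth function $C$ if $-\nabla_uC(x,u)\in N(u;S)$.

**Lemma 2.2 (Parametric criterion).** *Let $\Phi$ be a mapping into a Hilbert space that is smooth near $S$ and proper on $S$. If $D_\Phi(x,u):=|\Phi(x)-\Phi(u)|^2$ has no stationary pairs in $S$, then $\Phi$ maps $S$ homeomorphically onto a closed normally independent set, and*

$$\nabla\Phi(u)^*N(\Phi(u);\Phi(S))\subset N(u;S).\tag{2}$$

*Proof.* We have $-\nabla_uD_\Phi=2\nabla\Phi(u)^*(\Phi(x)-\Phi(u))$. Hence $\Phi$ is injective on $S$, and by properness it is a closed embedding. Inclusion (2) is immediate for regular normals and passes to the limit. Together with the gradient formula, it gives normal independence. ■

The next notion is a uniform version of $(\varepsilon,\delta)$-regularity from [3].

**Definition 2.3 (Almost regular sets).** Let $0<\varepsilon<1$. A compact set $K\subset\mathbb R^k$ is *$\varepsilon$-regular* if there is $r>0$ such that

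$$\langle\xi,x-u\rangle\le\varepsilon|\xi||x-u|\quad\text{whenever } x,u\in K,\ |x-u|\le r,\ \xi\in N(u;K).\tag{3}$$

**Definition 2.4 (Descent kernels).** A *descent kernel* for $K$ is a smooth function $C$ on $\mathbb R^k\times\mathbb R^k$ that equals $|x-u|^2$ for all sufficiently small $|x-u|$ and has no stationary pairs in $K$.

If $K$ is $\varepsilon$-regular and $C$ is a descent kernel, there is $\sigma>0$ with

$$\operatorname{dist}\big(-\nabla_uC(x,u);N(u;K)\big)\ge\sigma|x-u|\quad\text{for all }x,u\in K.\tag{4}$$

This follows from (3) near the diagonal and from compactness elsewhere.

## 3. Topological restrictions

**Theorem 3.1 (Necessary conditions).** *Let $\Omega$ be a nonempty normally independent subset of a Banach space with a Fréchet smooth norm.*

(i) *If the closed bounded subsets of $\Omega$ are compact, then $\Omega\cap\mathbb B(x,t)$ is connected for all $x\in\Omega$ and $t\ge0$. Hence $\Omega$ is connected and locally connected.*

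(ii) *If $\Omega$ is compact and homotopy equivalent to a finite CW complex $L$, then $L$ is simply connected.*

*Proof.* Suppose that $\Omega\cap\mathbb B(x,t)$ splits into two disjoint nonempty compact sets. In the one not containing $x$, a point nearest to $x$ is a local minimizer of $\|\cdot-x\|$ on $\Omega$. This contradicts normal independence and proves (i). We prove (ii) in two steps.

*Step 1. Reduction to a local statement.* Let $\widetilde\Omega\to\Omega$ be the pullback of the universal covering of $L$. The covering

$$(\widetilde\Omega\times\widetilde\Omega)/\pi_1(L)\longrightarrow\Omega\times\Omega$$

has a canonical section over the diagonal. It suffices to extend this section to $\Omega\times\Omega$. Indeed, its restriction to $\{x\}\times\Omega$ then lifts the homotopy equivalence to the universal covering, which forces $\pi_1(L)=0$.

Let $\Delta_t$ and $\Delta_t^-$ be the subsets of $\Omega\times\Omega$ where $\|x-u\|\le t$ and $\|x-u\|<t$, respectively. By (i), $\Delta_t$ is connected, so an extension to it is unique. A section over the compact set $\Delta_t$ extends to a neighborhood, hence to some $\Delta_{t'}$ with $t'>t$.

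It remains to extend a section from $\Delta_t^-$ to $\Delta_t$ for $t>0$. The first set is dense in the second, since $\|x-\cdot\|$ has no local minimizer other than $x$. Fix $(\bar x,\bar u)$ with $\|\bar x-\bar u\|=t$. It is enough to show that, in a local trivialization, the section is constant on the part of $\Delta_t^-$ near $(\bar x,\bar u)$.

*Step 2. Alternating descent.* By (F), there is $\sigma\in(0,1)$ such that the slope of $\|x-u\|$ in each variable separately exceeds $\sigma$ near $(\bar x,\bar u)$. Let $\xi$ be the derivative of the norm at $\bar x-\bar u$, and put

$$\alpha(x):=\langle\xi,x-\bar x\rangle,\qquad \beta(u):=-\langle\xi,u-\bar u\rangle .$$

Choose $\varepsilon>0$ so small that over $\mathbb B(\bar x,2\varepsilon)\times\mathbb B(\bar u,2\varepsilon)$ the covering is trivial, the slope bounds hold, and

$$\big|\,\|x-u\|-t-\alpha(x)-\beta(u)\big|\le\eta:=\sigma\varepsilon/10 .\tag{5}$$

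Let $V:=\Omega\cap\mathbb B(\bar x,\eta)$ and $W:=\Omega\cap\mathbb B(\bar u,\eta)$. Take $(x,u),(x',u')\in\Delta_t^-\cap(V\times W)$.

Let $O$ be the component of $\{v\in\Omega\mid\|x-v\|<t,\ \|v-\bar u\|<2\varepsilon\}$ containing $u$. It is open in $\Omega$. Let $\hat u$ minimize $\|x-v\|+\sigma\|v-u\|$ over $\operatorname{cl}O$. The slope bound excludes $\hat u\in O$. Since $\|x-\hat u\|<t$, this forces $\|\hat u-\bar u\|=2\varepsilon$, and so $\|x-\hat u\|<t-10\eta$.

By (5), we have $\beta<2\eta$ on the connected set $\Gamma:=O\cup\{\hat u\}$, and $\beta(\hat u)<-8\eta$. In the same way there is a connected set $\Gamma'\subset\Omega\cap\mathbb B(\bar x,2\varepsilon)$ containing $x'$ and a point $\hat x$, with $\alpha<2\eta$ on $\Gamma'$ and $\alpha(\hat x)<-8\eta$. The connected sets

$$\{x\}\times\Gamma,\qquad (V\cup\Gamma')\times\{\hat u\},\qquad \{\hat x\}\times(W\cup\Gamma),\qquad \Gamma'\times\{u'\}$$

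lie in $\Delta_t^-$, and consecutive ones intersect. Hence the section has the same value at $(x,u)$ and $(x',u')$. ■

## 4. Kernels with unstable stationary points

We first construct, on a smooth model of $L$, a symmetric function whose stationary pairs can be escaped at second order.

**Lemma 4.1 (An auxiliary metric).** *Let $L$ be a connected finite CW complex. There are a connected open set $W\subset\mathbb R^n$ with $n\ge6$, a complete metric $w^2|dx|^2$ on $W$, and a compact domain $M\subset W$ with smooth boundary such that $M\simeq L$ and the following hold.*

(a) *A nonconstant geodesic segment with endpoints in $M$ lies in $M$, and it is transversal to $\partial M$ at any endpoint on $\partial M$.*

(b) *If $L$ is simply connected, every closed geodesic has a variation along which the second derivative of length is negative.*

*Proof.* Let $\operatorname{cl}W$ be a smooth regular neighborhood [7] of a polyhedron in $\mathbb R^n$ homotopy equivalent to $L$. Choose a Morse function $h_0:\operatorname{cl}W\to[0,1]$ having $\partial W=h_0^{-1}(1)$ as a regular level.

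If $L$ is simply connected, we choose $h_0$ without critical points of index one. This is possible by [11, Theorem 8.1]: a simply connected cobordism of dimension at least five with nonempty simply connected lower boundary has a Morse function without indices zero and one. We apply this to $\operatorname{cl}W$ with an open ball removed.

Put $h:=-\log(1-h_0)$. After a $C^2$-small change near the critical points $q$, we may assume that $h$ is a quadratic polynomial on disjoint balls $\mathbb B(q,2\varrho)$. There is $B$ with $\|\nabla^2h\|\le B$ on these balls and $\|\nabla^2h\|\le B|\nabla h|^2$ outside the balls $\mathbb B(q,\varrho)$. Let $M$ be a sublevel set of $h$ containing all these balls in its interior. Then $M\simeq L$.

Put $w:=e^{\lambda h}$ with $\lambda>\max\{1,B\}$. The metric is complete, because $h$ is proper and $|\nabla h|=O(w)$. In Euclidean arclength, with unit tangent $T$, a geodesic $\gamma$ satisfies $(wT)'=\lambda w\nabla h$. Therefore

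$$(h\circ\gamma)''=\nabla^2h[T]+\lambda|\nabla h|^2\quad\text{wherever }(h\circ\gamma)'=0.\tag{6}$$

This is positive outside the balls $\mathbb B(q,\varrho)$, which proves (a).

Now let $L$ be simply connected, and let $\gamma$ be a closed geodesic with $h\circ\gamma$ maximal at $0$. By (6), $\gamma(0)$ lies in some $\mathbb B(q,\varrho)$, the point $q$ is not a minimum, and $\lambda|\nabla h(\gamma(0))|^2\le B$. Thus $\nabla^2h(q)$ has orthonormal eigenvectors $a_1,a_2$ with negative eigenvalues $-\mu_1,-\mu_2$.

Consider variations $\gamma+t\phi a_i$ supported where $\gamma\in\mathbb B(q,2\varrho)$. With $\alpha_i:=\langle T,a_i\rangle$ and $b_i:=\lambda\langle\nabla h,a_i\rangle$, the second derivative of length is

$$I_i=\int w\big[\phi^2(b_i^2-\lambda\mu_i)+2\phi\phi'\alpha_ib_i+\phi'^2(1-\alpha_i^2)\big]=\int w(1-\alpha_i^2)(\phi'^2-\lambda\mu_i\phi^2).$$

The second equality is an integration by parts using $(w\alpha_i)'=wb_i$ and $b_i'=-\lambda\mu_i\alpha_i$. Since $\alpha_1^2+\alpha_2^2\le1$,

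$$I_1+I_2\le\int w(2\phi'^2-\lambda\mu\phi^2),\qquad\mu:=\min\{\mu_1,\mu_2\}.$$

If $\gamma$ has Euclidean length at most $2\varrho$, take $\phi\equiv1$. Otherwise take a fixed cutoff supported in $(-\varrho,\varrho)$ and equal to one near $0$. The ratio $w(\gamma(s))/w(\gamma(0))$ is at most one, and it is at least $e^{-\sqrt B-B/2}$ for $|s|\le\lambda^{-1/2}$. So $I_1+I_2<0$ once $\lambda$ exceeds a bound independent of $\gamma$. ■

**Theorem 4.2 (Smooth kernels).** *In the setting of Lemma 4.1 there is a smooth symmetric function $c$ on $\mathbb R^n\times\mathbb R^n$ such that*

(K1) *$c(x,u)=|x-u|^2$ for all sufficiently small $|x-u|$,*

*and, for all distinct $x,u\in M$,*

(K2) *if $u\in\partial M$, then $-\nabla_uc(x,u)\notin N(u;M)$;*

(K3) *if $\nabla_uc(x,u)=0$, then $\nabla^2_{uu}c(x,u)$ has a negative eigenvalue.*

*If $L$ is simply connected, we can also require:*

(K4) *if $\nabla c(x,u)=0$, then $\nabla^2c(x,u)$ has at least two negative eigenvalues.*

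*Proof. Step 1. Smoothing the squared distance.* Let $d$ be the Riemannian distance, and let $M^+\subset W$ be a compact smooth domain with $M\subset\operatorname{int}M^+$. Let $2\iota>0$ be below the injectivity radius on a neighborhood of $M^+$. Choose a smooth nondecreasing $\theta$ that equals $t$ for $t\le\iota^2$ and is constant for $t\ge2\iota^2$. Fix an integer $m\ge2$ with $m\iota^2>\max_{M\times M}d^2$.

For $p=(x,u)$ and $z\in Z:=(M^+)^{m-1}$, put $z_0:=x$, $z_m:=u$, and

$$F(p,z):=m\sum_{i=0}^{m-1}\theta\big(d(z_i,z_{i+1})^2\big),\qquad f_\beta(p):=-\frac1\beta\log\int_Ze^{-\beta F(p,z)}dz .$$

The function $f_\beta$ is smooth and symmetric near $M\times M$. For $p\in M\times M$, the Cauchy–Schwarz inequality and Lemma 4.1(a) give $\min F(p,\cdot)=d(p)^2$. The minimizers are the equal subdivisions of minimizing geodesics, and they lie in $\operatorname{int}Z$. For $x\ne u$, at such a minimizer,

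$$G(z):=\nabla_pF(p,z)=2d(p)\big(-w(x)T_x,\ w(u)T_u\big),$$

where $T_x,T_u$ are the Euclidean unit tangents of the geodesic at its ends. In particular, $|G|$ is constant on the minimizers, and $G(z)$ determines $z$.

Let $\beta_j\to\infty$ and $p_j\to p$. Along a subsequence, the probability measures $\mu_j$ proportional to $e^{-\beta_jF(p_j,z)}dz$ converge weakly to a measure $\mu$ carried by the minimizers. Writing $H_j:=\nabla^2f_{\beta_j}(p_j)$ and differentiating under the integral, we get

$$f_{\beta_j}(p_j)\to d(p)^2,\qquad\nabla f_{\beta_j}(p_j)\to\int G\,d\mu,\qquad H_j/\beta_j\to-\operatorname{Cov}_\mu G.\tag{7}$$

Fix $r>0$ so small that, for $x,u\in M$ with $0<|x-u|\le2r$, the angle between $T_u$ and $u-x$ is at most $\pi/8$. Require also that $x-u$ makes an angle greater than $\pi/4$ with the outer normal at $u$ when $u\in\partial M$.

We claim that for large $\beta$, on $\{|x-u|\ge r\}$, the function $f_\beta$ is positive and satisfies (K2) and (K3). Moreover, $\nabla_uf_\beta$ is within the angle $\pi/4$ of $u-x$ when $r\le|x-u|\le2r$. Indeed, a sequence of counterexamples would contradict (7). For (K2), note that $T_u$ points strictly outward at $u\in\partial M$. For (K3), note that if the $u$-component of $G$ has mean zero, then its covariance has positive trace.

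*Step 2. Verification of (K4).* Let $L$ be simply connected. Suppose that $\nabla f_{\beta_j}(p_j)=0$, with $p$ off the diagonal. Then $G$ has mean zero, so its covariance is nonzero. If the rank of the covariance is at least two, (7) shows that $H_j$ has two negative eigenvalues for large $j$.

Otherwise $\mu$ gives mass $1/2$ to each of two minimizers $z^\pm$, with $G(z^\pm)=\pm\xi$. The two geodesics have opposite tangents at both ends and form a closed geodesic. Take its variation $\gamma_t$ from Lemma 4.1(b), of length $\ell(t)$, parametrized with constant speed by $\mathbb R/2\mathbb Z$. Put $p(t):=(\gamma_t(0),\gamma_t(1))$ and $z_i^\pm(t):=\gamma_t(\pm i/m)$, so that $p(0)=p$ and $z^\pm(0)=z^\pm$. Then

$$F(p(t),z^\pm(t))\le\ell(t)^2/4,$$

with equality at $t=0$. Let $v,\zeta^\pm$ be the velocities of $p(t),z^\pm(t)$ at $0$. First derivatives give $\langle\xi,v\rangle=0$. Since $(p,z^+,z^-)$ is a critical point of $F(p,z^+)+F(p,z^-)$, second derivatives give

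$$\sum_\pm\nabla^2F(p,z^\pm)[(v,\zeta^\pm)]<0.\tag{8}$$

Choose a smooth vector field $\zeta$, compactly supported in $\operatorname{int}Z$, with $\zeta(z^\pm)=\zeta^\pm$. By (7), $H_j\xi/\beta_j\to-|\xi|^2\xi$, so there are $v_j\to v$ with $\langle H_j\xi,v_j\rangle=0$. For small $t$, the substitution $z\mapsto z+t\zeta(z)$ and Jensen's inequality yield

$$f_{\beta_j}(p_j+tv_j)-f_{\beta_j}(p_j)\le\int\Big[F(p_j+tv_j,z+t\zeta)-F(p_j,z)-\frac{\log\det(I+t\nabla\zeta)}{\beta_j}\Big]d\mu_j ,$$

with equality at $t=0$. Comparing second derivatives and using (8), we get $H_j[v_j]<0$ for large $j$. Since also $H_j[\xi]<0$, the form $H_j$ is negative definite on a plane. Thus (K4) holds for $f_\beta$ on $\{|x-u|\ge r\}$ when $\beta$ is large.

*Step 3. Gluing.* Fix such a $\beta$, and extend $f_\beta$ smoothly and symmetrically to $\mathbb R^{2n}$. Let $\chi$ be smooth and nondecreasing, zero on $[0,r]$, and one on $[2r,\infty)$. Put

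$$c:=|x-u|^2+\Lambda\chi(|x-u|)f_\beta .$$

For $0<|x-u|\le2r$, the vector $-\nabla_uc$ is nonzero and within the angle $\pi/4$ of $x-u$, so the pair is not stationary. On the compact set $\{|x-u|\ge2r\}$, conditions (K2)–(K4) are $C^2$-open. They pass from $f_\beta$ to $c/\Lambda$ for large $\Lambda$. ■

**Lemma 4.3 (Splitting at critical points).** *A symmetric function satisfying* (K1)–(K4) *can be modified, keeping symmetry and* (K1)–(K3), *so that:*

(K5) *The set $P$ of its critical points in $M\times M$ off the diagonal is finite. For each $p=(\bar x,\bar u)\in P$ there is a unit vector $e_p$ such that, near $p$,*

$$\langle\nabla_uc(x,u),e_p\rangle=-2\ell_p(u),\qquad\ell_p(u):=\langle e_p,u-\bar u\rangle .$$

*Proof.* The set $P$ is compact and lies in $\operatorname{int}(M\times M)$. The interchange of variables acts freely near it. Hence a small symmetric perturbation makes these critical points nondegenerate. A further $C^2$-small change makes $c$ quadratic near each of them.

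Fix $p\in P$ and put $H:=\nabla^2c(p)$. By (K3) and symmetry, there are unit vectors $e_1=(e',0)$ and $e_2=(0,e)$ with $H[e_i]<0$. Complete them to an orthonormal basis of $\mathbb R^{2n}$, and consider

$$\mathcal T:=\{T\mid\det T>0,\ H[Te_1]<0,\ H[Te_2]<0\}.$$

By (K4), the open cone $\{H<0\}$ is connected. So is the set of linearly independent pairs in it, since dependent pairs have codimension $2n-1\ge2$. The set $\mathcal T$ fibers over these pairs with connected fibers, and is therefore connected. It thus contains a smooth path $T_s$ with $T_0=I$ and

$$H[T_1\zeta]=-2\zeta_1^2-2\zeta_2^2+\sum_{i\ge3}\pm\zeta_i^2 .$$

In a small ball about $p$, replace $c(p+\zeta)$ by $c(p)+\frac12H[T_{s(|\zeta|)}\zeta]$. Here $s$ equals one near the center and zero near the boundary, and $|ts'(t)|+|t^2s''(t)|\le\delta$. Such an $s$ exists for every $\delta>0$: take a slowly varying function of $\log t$.

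The new gradient is $T_s^*HT_s\zeta+O(\delta|\zeta|)$, and the new Hessian is $T_s^*HT_s+O(\delta)$. For small $\delta$, no critical point is created, and $e_1,e_2$ remain negative directions throughout the ball. Make the mirror change at $(\bar u,\bar x)$, and treat each such pair of points in this way. ■

## 5. Existence of descent kernels

**Theorem 5.1 (Descent kernels).** *Let $L$ be a connected finite CW complex. There is $k$ such that, for every $\varepsilon\in(0,1)$, some $\varepsilon$-regular compact set $K\subset\mathbb R^k$ with $K\simeq L$ has a descent kernel. If $L$ is simply connected, the kernel can be chosen symmetric.*

*Proof.* We treat the simply connected case, with $c$ from Lemma 4.3, and indicate the other case at the end. The plan is to put a concave edge through every stationary point of $c(x,\cdot)$. The edges of a set cannot depend on $x$, so we give $u$ an additional coordinate $y$ that tracks $x$.

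*Step 1. Creating the edges.* Put

$$\Sigma:=\{(x,u)\in M\times M\mid x\ne u,\ \nabla_uc(x,u)=0\}.$$

This is a compact subset of $M\times\operatorname{int}M$. Its image $\check\Sigma$ under the interchange of variables satisfies $\Sigma\cap\check\Sigma=P$. Let $Y$ be a closed ball with $M\subset\operatorname{int}Y$. Choose $\varrho>0$ so that (K5) holds on disjoint balls $\mathbb B(p,3\varrho)\subset\operatorname{int}(M\times M)$ missing the diagonal. Fix the following smooth objects.

- Radial cutoffs $\chi_p$ about the points $p\in P$, with a common profile, equal to one near $p$ and supported in $\operatorname{int}\mathbb B(p,\varrho)$.
- A function $\chi\ge0$ with compact support missing $\check\Sigma$ and the diagonal, such that $\chi+\sum_p\chi_p=1$ near $\Sigma$.
- A matrix function $A(x,u)$ that is the orthogonal projection onto $\mathbb Re_p$ on $\mathbb B(p,\varrho)$, fixes $e_p$ on $\mathbb B(p,2\varrho)$, and equals $I$ outside the latter balls.

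Choose $r_0>0$ so that $c=|x-u|^2$ and all the cutoffs vanish for $|x-u|\le r_0$. Let $U'\subset\operatorname{int}(Y\times M)$ be a compact neighborhood of $\Sigma$ near which $\chi+\sum_p\chi_p=1$, $\chi(u,x)=0$, and $\nabla^2_{uu}c$ has a negative eigenvalue. Let $U$ be an open neighborhood of $\Sigma$ with $\operatorname{cl}U\subset\operatorname{int}U'$.

For small $\eta>0$ define

$$\psi(x,u):=\min_{|v|\le1}c\big(x,u+\eta A(x,u)v\big)-c(x,u).$$

On $Y\times Y$, both $|\psi|$ and the Lipschitz constant of $\psi$ are at most $B\eta$, with $B>0$ independent of $\eta$. By (K5), on $\mathbb B(p,\varrho)$ this function equals $\psi_p(u):=-2\eta|\ell_p(u)|-\eta^2$. Put

$$f(x,u):=c(x,u)+\psi(x,u)+\sum_p\chi_p(u,x)\psi_p(x).$$

We claim that for each small $\eta$, the slope of $f$ in $u$ has a lower bound $\sigma>0$ on $U'$.

In $\operatorname{int}\mathbb B(p,\varrho)$, move $u$ along $\pm e_p$ so as to increase $|\ell_p|$. Then $c+\psi$ decreases at the rate $2|\ell_p(u)|+2\eta$. The cutoffs being radial, the last sum changes at the rate $O(\eta|\ell_p(u)|)$. So the slope is at least $2\eta$.

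Elsewhere in $U'$ the last sum vanishes locally. Let $v$ attain the minimum defining $\psi$, and put $u':=u+\eta Av$. If $\nabla_uc(x,u')=0$, the function being minimized has zero gradient at $v$ and a negative direction for its Hessian. The negative directions form an open symmetric cone, so one of them enters the open unit ball from $v$. This contradicts minimality.

Thus $\nabla_uc(x,u')\ne0$, uniformly by compactness. Near $u$, the function $f(x,\cdot)$ is majorized by $c(x,\cdot+\eta A(x,\cdot)v)$, with equality at $u$. The gradient of the majorant is $(I+O(\eta))\nabla_uc(x,u')$. This proves the claim.

*Step 2. Making the edges independent of $x$.* For $\mathbf x=(x,z)$ and $\mathbf u=(u,y)$ in $M\times Y$, and $0<\delta\le1$, put

$$E(x,\mathbf u):=\sum_p\chi_p(x,u)\psi_p(u)+\chi(x,u)\Big[\psi(y,u)+4B\eta\sqrt{\delta^2+|y-x|^2}\Big],$$

$$D(\mathbf x,\mathbf u):=c(x,u)+E(x,\mathbf u)+E(u,\mathbf x).\tag{9}$$

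We show that, for suitable $\eta$ and $\delta$, the slope of $D$ in $\mathbf u$ is bounded away from zero on $\{|x-u|\ge r\}$ for every $r>0$.

Outside $U$, the function $c$ has this property. The two $E$-terms vanish for $|x-u|\le r_0$, and they are $O(\eta)$-Lipschitz in $u$ uniformly in $\delta$. Fix $\eta$ so small that the property persists outside $U$ and Step 1 applies.

For $(x,u)\in U$ we have $D=f+\chi R$, where

$$R:=\psi(y,u)-\psi(x,u)+4B\eta\sqrt{\delta^2+|y-x|^2}$$

is bounded and Lipschitz uniformly in $\delta$. Since $\nabla\chi=0$ where $\chi=0$, there is $\nu>0$, independent of $\delta$, such that the local Lipschitz modulus of $\chi R$ in $u$ is at most $\sigma/2$ where $\chi\le\nu$. There are three cases.

- If $\chi\le\nu$, the slope of $D$ is at least $\sigma/2$.
- If $\chi\ge\nu$ and $|y-x|\ge\delta$, moving $y$ toward $x$ decreases $D$ at a rate of at least $\nu(4/\sqrt2-1)B\eta$.
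- If $|y-x|\le\delta$ and $\delta$ is small, then $(y,u)\in U'$. Compare $D$ with
$$f(y,u)=c(y,u)+\sum_p\chi_p(y,u)\psi_p(u)+\chi(y,u)\psi(y,u)+\sum_p\chi_p(u,y)\psi_p(y).$$
Term by term, the difference is locally $O(\delta)$-Lipschitz in $u$. So the slope of $D$ is at least $\sigma/2$ for small $\delta$.

*Step 3. Passing to a graph.* Consider the Lipschitz mapping $\phi(\mathbf u):=\big(\psi(y,u),(\psi_p(u))_{p\in P}\big)$. Formula (9) is a smooth symmetric function of $(\mathbf x,\phi(\mathbf x))$ and $(\mathbf u,\phi(\mathbf u))$. For $\tau>0$, put

$$K:=\{(u,\tau y,\tau^2\phi(\mathbf u))\mid\mathbf u\in M\times Y\},\qquad C:=D+\tau^2|y-z|^2+\tau^4|\phi(\mathbf x)-\phi(\mathbf u)|^2 .$$

Then $K\simeq L$, and $K\subset\mathbb R^k$ with $k=2n+1+|P|$. In the coordinates of $\mathbb R^k$, the formula for $C$ is smooth and symmetric. It equals the squared Euclidean distance when $|x-u|\le r_0$.

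Choose $r<r_0$ so that $x-u$ is within $\frac\varepsilon2|x-u|$ of the tangent cone to $M$ at $u$ whenever $x,u\in M$ and $|x-u|\le r$. The set $K$ is the graph of an $O(\tau)$-Lipschitz mapping over $M\times\tau Y$. Tangent vectors of the base lift to contingent vectors of the graph, and $Y$ is convex. Hence, for small $\tau$, every chord of $K$ with $|x-u|\le r$ is within $\varepsilon$ times its length of the contingent cone at its initial point.

This gives the inequality in (3) for regular normals, and then for limiting normals, for all chords with $|x-u|<r$. So $K$ is $\varepsilon$-regular, and no pair with $|x-u|<r$ is stationary.

For $|x-u|\ge r/2$ and small $\tau$, Step 2 bounds the slope of $C$ on $K$ away from zero. The same bound holds for the distance from its negative partial gradient to $\widehat N$. Passing to the limit excludes stationary pairs with $|x-u|\ge r$.

If $L$ is only connected, take $c$ from Theorem 4.2. Use no cutoffs $\chi_p$, put $A:=I$, drop the requirements involving $\check\Sigma$ and $\chi(u,x)$, and omit the last term of (9). The same proof gives a descent kernel, which need not be symmetric. ■

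## 6. Compact normally independent sets

**Theorem 6.1 (Euclidean realization of symmetric kernels).** *A $\frac1{30}$-regular compact set $K\subset\mathbb R^k$ with a symmetric descent kernel $C$ is homeomorphic to a $\frac1{10}$-regular normally independent subset of a Euclidean space.*

*Proof.* By scaling, assume that $K$ lies in the unit ball $\mathbb B$ and that $C=|x-u|^2$ for $|x-u|\le2r$, where $r\le1$. Changing $C$ outside a neighborhood of $\mathbb B\times\mathbb B$, make it smooth, symmetric, and $2\pi$-periodic in every coordinate.

Take a nonzero, smooth, radially nonincreasing function $\omega\ge0$ supported in $\mathbb B(0,r/2)$. Put

$$\kappa(x):=\sum_{i\ge0}2^{-3i}(\omega*\omega)(2^ix).$$

This function is $C^2$, radially nonincreasing, and supported in $\mathbb B(0,r)$. The Fourier coefficients of its periodization are

$$a_j=(2\pi)^{-k}\sum_{i\ge0}2^{-(k+3)i}\,\widehat\omega(2^{-i}j)^2,\qquad j\in\mathbb Z^k .$$

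They satisfy $\sum|j|^2a_j<\infty$. The first term with $2^i\ge|j|$ shows that $a_j\ge a(1+|j|)^{-k-3}$ for some $a>0$.

In the orthogonal basis $e_j(x):=\cos\langle j,x\rangle+\sin\langle j,x\rangle$, we have on $\mathbb B\times\mathbb B$

$$\Lambda\kappa(x-u)-C(x,u)=\sum_{j,l}(\Lambda a_j\delta_{jl}-b_{jl})e_j(x)e_l(u),$$

where $(b_{jl})$ is symmetric and rapidly decreasing. The series converges in $C^2$. Fix $\Lambda>0$ so large that its coefficient matrix is diagonally dominant with positive diagonal. Each truncation $|j|,|l|\le J$ is then positive semidefinite. It therefore equals $\langle\Phi_J(x),\Phi_J(u)\rangle$ for a smooth mapping $\Phi_J$ into a Euclidean space. As $J\to\infty$,

$$D_{\Phi_J}\to C_\infty:=2C+2\Lambda\big(\kappa(0)-\kappa(x-u)\big)\quad\text{in }C^2(\mathbb B\times\mathbb B).$$

At every point, $\nabla_uC_\infty$ is $\nabla_uC$ times a number not less than two. So $C_\infty$ satisfies (4). The gradient of $D_{\Phi_J}-C_\infty$ vanishes on the diagonal, and hence has norm $o(1)|x-u|$. For large $J$, Lemma 2.2 shows that $\Phi_J(K)$ is normally independent and homeomorphic to $K$.

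Finally, $\nabla\Phi_J(u)^*\nabla\Phi_J(u)$ converges uniformly to $\frac12\nabla^2_{uu}C_\infty(u,u)$, a fixed positive multiple of $I$. For large $J$, the singular values of $\nabla\Phi_J(u)$ thus differ by a factor of at most two. Taylor's formula, (2), and (3) show that $\Phi_J(K)$ is $\frac1{10}$-regular. ■

**Theorem 6.2 (Passage to finite unions of balls).** *Let $\Omega$ be a compact, $\frac1{10}$-regular, normally independent subset of a Euclidean space. There are $t>0$ and a finite set $A\subset\Omega$ such that $\Omega':=\bigcup_{a\in A}\mathbb B(a,t)$ is normally independent and deformation retracts onto $\Omega$.*

*Proof.* Take $r$ from (3). By (4), there is $\sigma>0$ with $\operatorname{dist}(x-u;N(u;\Omega))\ge\sigma|x-u|$ on $\Omega\times\Omega$. Fix $0<t<\min\{\sigma r,r/2\}$. We show that every sufficiently fine finite net $A$ of $\Omega$ works.

*Step 1. Normal independence.* A nonzero limiting normal to $\Omega'$ at $b$ is a positive multiple of $\xi=(b-a)/t$, where $a\in A$ and $|b-a|=\operatorname{dist}(b;A)=t$. Suppose that $b+s\xi\in\mathbb B(a',t)$ for some $s>0$ and $a'\in A$. Since $|b-a'|\ge t$, we get

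$$\langle\xi,a'-a\rangle\ge t,\qquad\operatorname{dist}(a'-a;\mathbb R_+\xi)\le t .$$

If this happens for arbitrarily fine nets, pass to a limit with $a\to u$ and $a'\to x$. The limiting unit vector satisfies $\operatorname{dist}(u+t\xi;\Omega)=t$, so $\xi\in N(u;\Omega)$. The second inequality gives $|x-u|<r$. Then (3) gives $t\le\langle\xi,x-u\rangle\le|x-u|/10$. Consequently

$$0<|x-u|\le\langle\xi,x-u\rangle+t\le|x-u|/5,$$

a contradiction.

*Step 2. Retraction.* Let $d(b):=\operatorname{dist}(b;\Omega)\le t$, and let $\Pi(b)$ be the set of points of $\Omega$ nearest to $b$. For $u,u'\in\Pi(b)$, inequality (3) gives

$$|u-u'|^2=2\langle b-u,u'-u\rangle\le d(b)|u-u'|/5 .$$

For $d(b)>0$, consider the points at distance less than $d(b)/4$ from every point of $\Pi(b)$. They form a nonempty convex set, and membership of a given point persists under small changes of $b$. A partition of unity gives a continuous selection $\pi_0$, which extends continuously by the identity on $\Omega$.

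We have $d(\pi_0(b))\le d(b)/4$ and $|\pi_0(b)-b|\le5d(b)/4$. Hence the iterates of $\pi_0$ converge uniformly on $\{d\le t\}$ to a retraction $\pi$ onto $\Omega$, and

$$|\pi(b)-u|\le\Big(\frac14+\frac5{12}\Big)d(b)\le\frac{2t}3\quad\text{for all }u\in\Pi(b).$$

By compactness, for all sufficiently fine nets we have $\Omega\subset\Omega'$, and $|\pi(b)-a|\le t$ whenever $a\in A$ is nearest to $b\in\Omega'$. The segment from $b$ to $\pi(b)$ then lies in $\mathbb B(a,t)$. These segments give the deformation retraction. ■

Theorems 3.1, 5.1, 6.1, and 6.2, followed by a dilation, prove Theorem 1.1(iii).

**Remark 6.3 (Comparisons with known results).**

(1) Normal independence of closed convex sets is proved in [1], and two planar epigraphs are offered as nonconvex examples in [2]. One of them, $\operatorname{epi}(-x^2)$, has to be discarded: the normal ray at $(1,-1)$ passes through the point $(-3,-3)$ of the set.

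(2) Tan and Kermarrec [16] characterize the planar polygonal regions in which greedy routing always succeeds by the condition that normal rays of edges meet no other edge. Such regions have no holes, and the corresponding plane graph drawings are trees [14, Section 2.1]. Theorem 1.1(iii) identifies which part of this picture persists in all dimensions.

(3) A complete connected Riemannian manifold carrying a smooth, globally Polyak–Łojasiewicz function with one critical point is diffeomorphic to a Euclidean space [4, Theorem 1.1]. On the sets of Theorem 6.1, estimate (4) is a Polyak–Łojasiewicz inequality in terms of limiting normals. It holds for all the functions $|\cdot-x|^2$, $x\in\Omega$, with one constant. Yet every simply connected finite homotopy type occurs.

(4) Several devices used above are borrowed. Summing second variations goes back to Lawson and Simons [8], and translations serve as unstable directions for a Gaussian weight in Colding and Minicozzi [5]. Broken geodesics are classical [10], as is the realization of distances by positive definite kernels [15]. The iteration in Theorem 6.2 follows Michael's treatment of paraconvex sets [9]. For recovering homotopy types from balls about a net, see [13].

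## 7. Noncompact normally independent sets

Here we need inner products that vanish exactly away from the diagonal. Let $\alpha$ be smooth, zero on $(-\infty,0]$, equal to $\pi/2$ on $[1,\infty)$, and strictly increasing in between. For $i\in\mathbb Z$ put

$$\vartheta_i(t):=\sin\alpha(t-i+1)\cos\alpha(t-i),\qquad \kappa_0(s,t):=\cos\frac{s-t}2\sum_i\vartheta_i(s)\vartheta_i(t).$$

On $[i,i+1]$ only $\vartheta_i=\cos\alpha(t-i)$ and $\vartheta_{i+1}=\sin\alpha(t-i)$ can be nonzero. It follows that $\sum\vartheta_i^2=1$, and that the sum in $\kappa_0$ does not increase as $t$ moves away from $s$.

Thus $\kappa_0\ge0$ is positive for $|s-t|<1$ and zero for $|s-t|\ge2$. Where it is positive, $\partial_t\log\kappa_0$ has the sign of $s-t$ and modulus at least $|s-t|/4$. For $|s-t|\le1/2$ this modulus is at most $B_0|s-t|$, with a constant $B_0$.

**Lemma 7.1 (Local inner products).** *For each $k$ there is $\gamma\in(0,1)$ with the following property. Given an open ball $\mathcal B\subset\mathbb R^k$ and $r>0$, there is a smooth mapping $f_r$ of $\mathcal B$ into a Euclidean unit sphere such that $\kappa(x,u):=\langle f_r(x),f_r(u)\rangle$ lies in $[0,1)$ for $x\neq u$, vanishes for $|x-u|\ge r$, and satisfies*

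$$\langle\nabla_u\kappa,x-u\rangle\ge\max\big\{\gamma|\nabla_u\kappa||x-u|,\ \kappa|x-u|^2/r^2\big\}.\tag{10}$$

*Proof.* Put $r':=r/(2\sqrt k)$ and $\kappa(x,u):=\prod_j\kappa_0(x_j/r',u_j/r')$. Tensor products represent $\kappa$ on $\mathcal B$ as an inner product of finite-dimensional unit vectors. Only (10) needs proof. Where $\kappa=0$, its gradient vanishes.

Where $\kappa>0$, let $\delta_j:=|x_j-u_j|/r'\le2$ and $\ell_j:=r'|\partial_{u_j}\log\kappa|$. Then

$$S:=\langle\nabla_u\log\kappa,x-u\rangle=\sum_j\ell_j\delta_j\ge|\delta|^2/4,$$

which is the second bound. If $\delta_j\le1/2$, then $\ell_j|\delta|\le4B_0S$. Otherwise $\ell_j|\delta|\le4\sqrt k\,S$. This gives the first bound. ■

**Theorem 7.2 (Unbounded sets in finite dimensions).** *Every connected finite CW complex $L$ is homotopy equivalent to a closed normally independent subset of a Euclidean space.*

*Proof.* Take $K\simeq L$ and a descent kernel $G$ from Theorem 5.1, with $\varepsilon=\gamma/2$. We embed $K\times\mathbb R$ so that $(u,t)$ can approach a distant point $(x,s)$ by increasing $t$ while the two heights are close, and by following $G$ once $t$ is sufficiently above $s$.

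*Step 1. The horizontal variable.* Choose $r$ so that (3) holds and $G=|x-u|^2$ for $|x-u|\le r$. Take $f:=f_r$ and $\kappa$ from Lemma 7.1 on a ball $\mathcal B\supset K$. Choose $r_1\in(0,r)$ with $\kappa\ge1/2$ for $x,u\in K$ and $|x-u|\le r_1$.

Replace $G$ by a $C^1$-close polynomial. Then, for $x,u\in K$ with $|x-u|\ge r_1$, $a>0$, and $b\ge0$,

$$a\nabla_u\kappa-b\nabla_uG\in N(u;K)\quad\Longrightarrow\quad\kappa=b=0.\tag{11}$$

For $|x-u|\ge r$ this follows from (4). For $r_1\le|x-u|\le r$, both $\nabla_u\kappa$ and $-\nabla_uG\ne0$ lie in the pointed convex cone $\{\xi\mid\langle\xi,x-u\rangle\ge\gamma|\xi||x-u|\}$. This cone meets $N(u;K)$ only at zero, and (10) completes the argument. After an increasing affine change of its values, we may assume that $0\le G\le1$ on $K\times K$.

*Step 2. A kernel with a plateau.* Put $q_l:=0$ for $|l|\le1$, $q_2:=G(x,u)$, $q_{-2}:=G(u,x)$, and $q_l:=1$ for $|l|\ge3$. Define the symmetric function

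$$Q(x,s;u,t):=(t-s)^2\sum_{i,j}\vartheta_i(s)^2\vartheta_j(t)^2q_{j-i}.$$

For $t\le s$, only differences $j-i\le1$ occur. Since $q_l$ is nonnegative and nonincreasing in that range,

$$\partial_tQ\le0\quad\text{for }t\le s.\tag{12}$$

For $t>s$ we have $Q=(t-s)^2(a+bG)$, where $a(s,t)$ and $b(s,t)$ are the total weights of $j-i\ge3$ and of $j-i=2$. The differences with positive weight form an interval of integers. So $b=0$ implies $a\in\{0,1\}$, and the derivatives of $a$ and $b$ vanish at these extreme values. Moreover, $a=1$ forces $t-s\ge1$. Hence

$$t>s,\ b=0\quad\Longrightarrow\quad\partial_tQ=0\ \text{ or }\ \partial_tQ\ge2.\tag{13}$$

*Step 3. Realizing $Q$.* Group the terms of $(t-s)^2-Q$ according to $\min\{i,j\}$. The groups are integer translates of one symmetric kernel, which has finite rank because $G$ is a polynomial. Diagonalizing it gives

$$(t-s)^2-Q=2\sum_{i\in\mathbb Z}\sum_l\pm\phi_l(x,s-i)\phi_l(u,t-i).$$

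Here the finitely many smooth functions $\phi_l$ vanish for heights outside $[-1,3]$, and the signs depend only on $l$.

Let $\beta_1,\dots,\beta_J$ be a smooth partition of unity near $\operatorname{cl}\mathcal B$, with supports of diameter less than $r_1$. The vector $\nu:=\sqrt J(\beta_j-1/J)_j$ satisfies $\langle\nu(x),\nu(u)\rangle=-1$ for $|x-u|\ge r_1$. Let $\Psi_0$ list the $\phi_l$ with a plus sign and the $\phi_l\nu$ with a minus sign. For an integer $T\ge10$ put

$$\Psi_1(u,t):=\Big(\sum_{i\equiv j\ (\mathrm{mod}\ T)}\Psi_0(u,t-i)\Big)_{j=1}^T,\qquad\Psi:=\Big(\Psi_1,\ \sqrt{B-|\Psi_1|^2}\,f_{r_1}(u)\Big),$$

where $B:=1+\sup|\Psi_1|^2$. Then

$$Q^*:=(t-s)^2+D_\Psi=Q+2B\quad\text{for }|x-u|\ge r_1,\ |t-s|\le T/2.\tag{14}$$

On $K\times\mathbb R$, the mapping $\Psi$ and its derivative are bounded independently of $T$. Fix $m\ge1$ with $|\partial_tD_\Psi|\le m$ for all $T$.

Folding the functions $\vartheta_i(t/2m)$ modulo $T$ in the same way, we obtain a smooth curve $g$ on a Euclidean unit sphere with

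$$\lambda(s,t):=\langle g(s),g(t)\rangle=\tfrac12+\tfrac12\kappa_0\Big(\frac s{2m},\frac t{2m}\Big)\quad\text{for }|t-s|\le T/2 .$$

Its derivative is also bounded independently of $T$.

*Step 4. The embedding.* Put $\rho(t):=1-\eta\arctan t$ and

$$\Phi(u,t):=\big(\rho(t)f(u)\otimes g(t),\ \tau t,\ \tau\Psi(u,t)\big).$$

We choose $\tau>0$ small, and then $\eta>0$ small and $T>2m$ large in terms of $\tau$. The mapping $\Phi$ is proper on $K\times\mathbb R$. For $D:=D_\Phi$ we have

$$D=(\rho(s)-\rho(t))^2+2\rho(s)\rho(t)(1-\kappa\lambda)+\tau^2Q^*,$$

$$\partial_tD=2\rho'(t)\big(\rho(t)-\rho(s)\kappa\lambda\big)-2\rho(s)\rho(t)\kappa\,\partial_t\lambda+\tau^2\partial_tQ^*.\tag{15}$$

A stationary pair satisfies $\partial_tD=0$ and $-\nabla_uD\in N(u;K)$. We exclude such pairs in three cases.

**Case 1:** $|t-s|>m$. The last term of (15) has the sign of $t-s$ and modulus at least $\tau^2|t-s|$. The first term is $O(\eta)$. The middle term is zero or has the sign of $t-s$ when $|t-s|\le T/2$, and it is always bounded independently of $T$. Thus $\partial_tD\ne0$.

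**Case 2:** $|t-s|\le m$ and $|x-u|\le r_1$. Here $\kappa,\lambda\ge1/2$, and $|\partial_t\lambda|$ is at least a fixed positive multiple of $|t-s|$. By (3) and (10),

$$\operatorname{dist}(\nabla_u\kappa;N(u;K))\ge\tfrac\gamma2|\nabla_u\kappa|\ge\gamma|x-u|/(4r^2).$$

So the negative gradient of $2(1-\kappa\lambda)$ in $(u,t)$ is at distance at least $\sigma(|x-u|+|t-s|)$ from $N(u;K)\times\{0\}$, with $\sigma>0$ independent of $\tau,\eta,T$. The gradient of $D-2(1-\kappa\lambda)$ is $O(\tau^2+\eta)(|x-u|+|t-s|)$. Hence the pair is not stationary.

**Case 3:** $|t-s|\le m$ and $|x-u|>r_1$. Now (14) applies. If $t\le s$, the first term of (15) is negative, because $\rho(t)\ge\rho(s)$ and $\kappa<1$. The other two are nonpositive, by (12) and the monotonicity of $\lambda$. Thus $\partial_tD<0$.

If $t>s$, then

$$-\nabla_uD=2\rho(s)\rho(t)\lambda\nabla_u\kappa-\tau^2(t-s)^2b\,\nabla_uG .$$

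By (11), stationarity forces $\kappa=b=0$. Then $\partial_tD=2\rho(t)\rho'(t)+\tau^2\partial_tQ$. This is nonzero by (13), since its first term is negative and $O(\eta)$.

Lemma 2.2 shows that $\Phi(K\times\mathbb R)$ is the required set. ■

Together with Theorem 3.1(i), this proves Theorem 1.1(ii). The next result is Theorem 1.1(i).

**Theorem 7.3 (Bounded sets in Hilbert space).** *Every nonempty finite CW complex $L$ is homotopy equivalent to a closed, bounded, normally independent subset of $\ell^2$.*

*Proof.* Let $K\simeq L$ be a smooth regular neighborhood in $\mathbb R^k$, possibly disconnected. It is $\gamma/2$-regular. Take $r$ from (3), and $f=f_r$ and $\kappa$ from Lemma 7.1.

Regard $H:=L^2((0,\infty);\mathbb C)$ as a real Hilbert space. Put $g(t)(\xi):=e^{it\xi-\xi/2}$, so that

$$\lambda(s,t):=\langle g(s),g(t)\rangle=\frac1{1+(t-s)^2}.$$

On $K\times[0,\infty)$ define $\Phi(u,t):=\rho(t)f(u)\otimes g(t)$, where $\rho(t):=1+e^{-t}$. This mapping takes values in a separable Hilbert space and is bounded. It is proper, since $|\Phi|\ge1$ and $\lambda\to0$ as $|t-s|\to\infty$.

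Formula (15) holds without its last term. At a stationary pair, $\nabla_u\kappa\in N(u;K)$ and $\partial_tD\ge0$, with equality if $t>0$. By (3) and (10), either $\kappa=0$ or $x=u$.

If $\kappa=0$, or if $x=u$ and $t<s$, then (15) gives $\partial_tD<0$. If $x=u$ and $h:=t-s>0$, then $\rho(t)-\rho(s)\lambda\le\rho(t)h^2\lambda$, and therefore

$$\tfrac12\partial_tD\ge\rho(t)h\lambda^2\big(2-e^{-t}h(1+h^2)\big)>0 .$$

Here we used $h\le t$ and $e^{-t}(t+t^3)\le e^{-1}+27e^{-3}<2$. Thus there are no stationary pairs, and Lemma 2.2 applies. ■

The sufficient conditions of [2, Theorem 7.1] combine normal independence with compactness of a level set. We conclude by showing that normal independence and boundedness alone do not justify the test (1).

**Corollary 7.4 (Failure of the level-set test without compactness).** *In a Hilbert space there are a closed, bounded, normally independent set $\Omega$, a continuous convex quadratic function $\varphi$, and a point $\bar x\in\Omega$ that satisfies* (1) *but does not maximize $\varphi$ on $\Omega$.*

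*Proof.* The preceding proof also applies when $K$ consists of two points. With $\zeta(t):=\rho(t)g(t)$, it gives the set

$$\Omega:=\{(\zeta(t),0)\mid t\ge0\}\cup\{(0,\zeta(t))\mid t\ge0\}\subset H\times H .$$

Let $\varphi(a,b):=|a|^2+5|b|^2$ and $\bar x:=(\zeta(0),0)$. Then $\bar x$ is the only point of $\Omega$ with $\varphi=4$, while $\varphi>5$ on the second branch. The cone $N(\bar x;\Omega)$ is the half-space $\{\xi\mid\langle\xi,v\rangle\le0\}$, where $v:=(\zeta'(0),0)$. Since $\langle\nabla\varphi(\bar x),v\rangle=-4$, condition (1) holds. ■
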